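\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Exact order of finite convergence of the moment-SOS hierarchy for two quadratic constraints on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion, Le Franc and Magron introduced a parametric univariate quadratic problem on which the moment-SOS hierarchy has finite but arbitrarily slow convergence, and they bounded the order of convergence from both sides. We determine this order exactly, together with the value of every relaxation. Both follow from a complete description of the truncated quadratic module in terms of harmonic measure. We also find the sharp asymptotic order for a class of similar problems in any number of variables.
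\end{abstract}

\section{Introduction}

The moment-SOS (sum of squares) hierarchy \cite{l01} bounds the minimum of a polynomial optimization problem (POP) from below by the values of semidefinite programs, indexed by a relaxation order $d$. A relaxation is {\it exact} if its value equals the minimum. For generic data satisfying the Archimedean condition, some relaxation is exact \cite{m06,n14}. It is much harder to say which one.

Henrion, Le Franc and Magron \cite{hlm} studied this question on the POP
\begin{equation}\label{pop}
\begin{array}{rl}
\min_{x \in \R} & x \\
\mathrm{s.t.} & 1-x^2 \geq 0 \\
 & x+(1-\eps)x^2 \geq 0 .
\end{array}
\end{equation}
For $\eps\in(0,1]$ its feasible set is $[0,1]$, and at $\eps=0$ the isolated point $-1$ becomes feasible as well. They showed that, for $\eps>0$, the relaxation of order $d$ is exact if and only if $\eps$ is at least a threshold $\eps_d$. Their main result \cite[Theorem~1]{hlm} is
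\begin{equation}\label{old}
\bigl(1+2d(4e)^{2d}\bigr)^{-1}\leq \eps_{d+1}\leq 4^{-d}.
\end{equation}
It places the growth factor of $1/\eps_d$ between $4$ and about $118$. They also computed $\eps_2$, gave an algebraic upper bound on $\eps_3$, and observed numerically that $\log(1/\eps_d)$ has slope close to $3.5$.

Since then, the values of all relaxations have been found for two univariate POPs without finite convergence, by Henrion \cite{h25} and by Henrion and Safey El Din \cite{hs26}, using Chebyshev polynomials. Huang \cite{hu26} proved a general upper bound on the first exact order. It is polynomial in a \L ojasiewicz constant, which is unbounded for \eqref{pop}. Baldi and Ko\v{c}vara \cite{bk26} made numerical conjectures on families with unbounded order of finite convergence. For a fixed saturated univariate quadratic module with compact feasible set, the degree of a certificate exceeds that of the polynomial by at most a constant depending on the generators; see \cite{kms05} for natural generators and \cite{jz26} for the general case, with operator coefficients. We know of no earlier determination of $\eps_d$ for $d\geq3$, or of its rate of decay.

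The results of this note are the following.
\begin{itemize}
\item We characterize the polynomials that have a certificate of order $d$ for the constraints of \eqref{pop}, by an inequality on their zeros (Theorem~\ref{th:member}). This gives the exact worst-case order for objectives of any given degree (Corollary~\ref{cor:stable}).
\item We give the value of the relaxation of \eqref{pop} for every $d$ and $\eps$, in closed form and by a rational recurrence (Theorem~\ref{th:values}).
\item We identify $\eps_d$ as the unique solution of an equation between two elliptic integrals, and we replace \eqref{old} by
\[
0<\frac1{\eps_d}-\frac{(3+2\sqrt2)^{2d-1}}{32}<2d-1\qquad\text{for all } d\geq 1
\]
(Theorem~\ref{th:steps}). The growth factor is therefore $17+12\sqrt2\approx33.97$.
\item In any number of variables, if a perturbation of size $\eps$ removes an isolated minimizer $z$ and leaves a feasible set $K$, then under regularity assumptions the first exact order is asymptotic to $\log(1/\eps)/(2V_K(z))$, where $V_K$ is Siciak's extremal function (Theorem~\ref{th:multi}).
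\end{itemize}

The tools come from approximation theory. Our certificates are built from Chebyshev--Markov rational functions on two intervals, which generalize Akhiezer's polynomials \cite{a90} and were studied by Lukashov \cite{lu98,lu04}. The link between such functions and integer sums of harmonic measures is known in that literature. What we add is that it determines the whole truncated quadratic module.

\section{POP setting}

This section places \eqref{pop} in a two-parameter family and introduces the harmonic function that governs its relaxations.

\subsection{Two quadratic constraints}

We write $\R[x]_d$ for the real polynomials of degree at most $d$. For $S=\{g_1,\dots,g_m\}$ and $g_0:=1$, let $K(S)$ be the set where all the $g_j$ are nonnegative, and let
\[
\cM(S)_{2d}:=\Bigl\{\sum_{j=0}^m\sigma_jg_j : \sigma_j \text{ is SOS},\ \deg(\sigma_jg_j)\leq 2d\Bigr\},\qquad \cM(S):=\bigcup_{d\geq1}\cM(S)_{2d}.
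\]
For an objective $f$, the relaxation of order $d\geq1$ has value $\sup\{v: f-v\in\cM(S)_{2d}\}$.

Until Section~\ref{sec:multi} we fix $a<b<0$ and set
\[
g_1=(x-b)(1-x),\qquad g_2=x(x-a),\qquad K=[0,1],\qquad I=[a,b],
\]
and we abbreviate $\cM(\{g_1,g_2\})_{2d}$ to $\cM_{2d}$. The feasible set is $K$, and the interior of $I$ is the set where both constraints are violated. Up to a positive factor in the second constraint, POP \eqref{pop} with $\eps\in(0,1)$ is the case
\begin{equation}\label{ab}
a=-1/\eta,\qquad b=-1,\qquad\text{where } \eta:=1-\eps .
\end{equation}

The cone $\cM_{2d}$ is closed. Indeed, each term of a certificate for $f$ lies between $0$ and $f$ on $K$, so the certificates of a convergent sequence are bounded and have a convergent subsequence.

We denote by $v_d(\eps)$ the value of the relaxation of order $d$ of \eqref{pop}. As recalled in \cite{hlm}, the moment relaxation has the same value. By closedness, $v_d(\eps)=0$ if and only if $x$ has a certificate of order $d$. The threshold $\eps_d$ is the least $\eps\in(0,1]$ for which this happens, and $d^*(\eps)$ denotes the first exact order. For $\eps=1$ the second constraint is $x\geq0$, so $d^*(1)=1$.

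\subsection{Harmonic measure}

Let $\Ch$ be the Riemann sphere, $E:=I\cup K$ and $\Omega:=\Ch\setminus E$. Let $h$ be the harmonic measure of $I$ in $\Omega$. This is the continuous function on $\Ch$ which is harmonic on $\Omega$, equal to $1$ on $I$ and equal to $0$ on $K$. It satisfies $0<h<1$ on $\Omega$. Put
\[
N:=1/h(\infty).
\]
Given a nonzero $f\in\R[x]_{2d}$, let $z_1,\dots,z_{2d}\in\Ch$ be its complex zeros, repeated according to multiplicity and completed by $2d-\deg f$ copies of $\infty$. Define
\[
H_d(f):=h(z_1)+\dots+h(z_{2d}).
\]
The $z_j$ are the zeros of a binary form of degree $2d$, so $H_d$ is continuous on $\R[x]_{2d}\setminus\{0\}$.

In case \eqref{ab} we express $h$ through the Jacobi functions $\sn,\cn,\dn$ of modulus $k:=\sqrt{1-\eps/2}$, see \cite{a90} or \cite[Chapter~22]{dlmf}. Let
\begin{equation}\label{integrals}
\bK:=\int_0^1\frac{ds}{\sqrt{(1-s^2)(1-k^2s^2)}},\qquad
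u_0:=\int_0^{1/\sqrt2}\frac{ds}{\sqrt{(1-s^2)(k^2-s^2)}},
\end{equation}
and
\[
X(u):=-\frac{\sn^2u}{2-\sn^2u}.
\]
The substitution $s=k\sn u$ shows that $u_0$ is the point of $(0,\bK)$ where $k^2\sn^2u_0=1/2$. On $[0,\bK]$ the function $X$ decreases strictly from $0$ to $-1$.

\begin{lemma}\label{le:elliptic}
In case \eqref{ab}, one has $h(X(u))=u/\bK$ for $u\in[0,\bK]$, and $N=N(\eps)=\bK/u_0$. The map $\eps\mapsto N(\eps)$ is a decreasing bijection from $(0,1)$ onto $(1,\infty)$.
\end{lemma}

\begin{proof}
Let $\bK'$ be the complementary complete integral. The function $\sn^2$ maps the rectangle with vertices $0$, $\bK$, $\bK+i\bK'$, $i\bK'$ conformally onto the upper half-plane, and sends these vertices to $0$, $1$, $k^{-2}$, $\infty$. Hence $X$ maps the rectangle onto the lower half-plane and sends the vertices to $0$, $-1$, $-1/\eta$, $1$. The left side goes to $K$ and the right side to $I$.

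The function $\re u/\bK$ has zero normal derivative on the horizontal sides. After transport to the lower half-plane and even reflection, it is therefore harmonic on $\Omega$, so it equals $h$. Since $\sn(u+i\bK')=1/(k\sn u)$, we have $X(u_0+i\bK')=\infty$. Thus $h(\infty)=u_0/\bK$.

The interval $I$ grows with $\eps$, so $h(\infty)$ increases strictly by the maximum principle. The ratio $\bK/u_0$ is continuous in $\eps$. As $\eps\to0$, we have $\bK\to\infty$ while $u_0$ stays bounded. As $\eps\to1$, we have $k^2\to1/2$ and $\sn u_0\to1$, so $\bK/u_0\to1$.
\end{proof}

\section{Analysis}

We first describe the cone $\cM_{2d}$ (Theorem~\ref{th:member}). Applying this description to $x-v$ gives the values $v_d(\eps)$ (Theorem~\ref{th:values}), and then the thresholds, for low orders and for all orders (Theorem~\ref{th:steps}). The multivariate Theorem~\ref{th:multi} comes last and has an independent proof.

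\subsection{Truncated quadratic module}

\begin{theorem}\label{th:member}
Let $a<b<0$ and $d\geq1$. A polynomial $f\in\R[x]_{2d}$ belongs to $\cM_{2d}$ if and only if $f\geq0$ on $K$ and
\begin{equation}\label{criterion}
\max_I f\geq0\qquad\text{or}\qquad H_d(f)\geq1 .
\end{equation}
In that case $f=p_0^2+p_1^2g_1+p_2^2g_2$ with $p_0\in\R[x]_d$ and $p_1,p_2\in\R[x]_{d-1}$.
\end{theorem}

Necessity is Proposition~\ref{pr:nec} and sufficiency is Proposition~\ref{pr:suf}. Both use the following variant of Lindel\"of's principle.

\begin{lemma}\label{le:push}
Let $\Phi$ be a nonconstant rational function. For $y\in\Ch$ let $U(y):=\sum_{\Phi(z)=y}h(z)$, where the solutions $z\in\Ch$ are counted with multiplicity.
\begin{itemize}
\item[(i)] If $\Phi(K)\subset[0,1]\subset\Phi(I)$, then $U(\infty)\geq1$.
\item[(ii)] If $\Phi^{-1}([0,1])=E$, then for each $y\in[0,1]$ the equation $\Phi=y$ has exactly $U(\infty)$ solutions in $I$.
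\end{itemize}
\end{lemma}

\begin{proof}
The function $U$ is continuous on $\Ch$. Away from the finitely many critical values of $\Phi$, it is locally a sum of compositions of $h$ with holomorphic branches of $\Phi^{-1}$. Finitely many points are removable for a continuous harmonic or superharmonic function.

(i) The function $h$ is superharmonic on $\Ch\setminus K$, since it is harmonic on $\Omega$ and takes its maximum value at each point of $I$. A point $y\notin[0,1]$ has no preimage in $K$, so $U$ is superharmonic on $\Ch\setminus[0,1]$. Every $y\in[0,1]$ has a preimage in $I$, so $U\geq1$ on $[0,1]$. The minimum principle gives $U(\infty)\geq1$.

(ii) Now $U$ is harmonic on $\Ch\setminus[0,1]$. For $y\in[0,1]$ all preimages lie in $E$, so $U(y)$ is the number of those in $I$. Being continuous and integer valued, $U$ is constant on $[0,1]$. It is then constant on $\Ch$.
\end{proof}

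\begin{proposition}\label{pr:nec}
If $f\in\cM_{2d}$ and $f<0$ on $I$, then $H_d(f)\geq1$.
\end{proposition}

\begin{proof}
Write $f=\sigma_0+\sigma_1g_1+\sigma_2g_2$ and let $\Phi:=\sigma_2g_2/f$. We have $0\leq\Phi\leq1$ at the points of $K$ where $f\neq0$, hence on all of $K$ by continuity. On $I$ the function $\Phi$ is real and finite, with
\[
\Phi(a)=0,\qquad \Phi(b)=1-\sigma_0(b)/f(b)\geq1 .
\]
So Lemma~\ref{le:push}(i) applies, and the sum of $h$ over the poles of $\Phi$ is at least $1$. Since $\deg(\sigma_2g_2)\leq2d$, these poles occur, with their multiplicities, in the list $z_1,\dots,z_{2d}$. As $h\geq0$, we get $H_d(f)\geq1$.
\end{proof}

Next we construct a certificate in the case of equality. The function $2\Phi-1$ below is a Chebyshev--Markov function for $E$, compare \cite{lu98,lu04}. We give a direct construction.

\begin{lemma}\label{le:pell}
Let $f\in\R[x]_{2d}$ be positive on $K$ and negative on $I$, with $H_d(f)=1$. Then $f=p_1^2g_1+p_2^2g_2$ for some $p_1,p_2\in\R[x]_{d-1}$.
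\end{lemma}

\begin{proof}
{\it Step 1: a bounded function with the zeros of $f$.}
Let $\chi$ map $\Omega$ conformally onto an annulus $\{r<|\zeta|<1\}$, with $I$ corresponding to the inner circle. Then $h=\log|\chi|/\log r$. All the $z_j$ lie in $\Omega$, and $H_d(f)=1$ means that the points $\zeta_j:=\chi(z_j)$ satisfy $\prod_j|\zeta_j|=r$. Let
\[
\beta(\zeta):=\zeta^{-1}\prod_{j=1}^{2d}(\zeta-\zeta_j).
\]
By Jensen's formula, the mean of $\log|\beta|$ is $0$ on the outer circle and $\sum_j\log|\zeta_j|-\log r=0$ on the inner circle. The harmonic function on the annulus with boundary values $\log|\beta|$ has the form $c\log|\zeta|+\re W$ with $W$ holomorphic, and the equality of the two means forces $c=0$.

Thus $B:=(\beta e^{-W})\circ\chi$ is holomorphic on $\Omega$, its zeros are exactly $z_1,\dots,z_{2d}$, and $|B(z)|\to1$ as $z\to E$. By the maximum principle $|B|<1$ on $\Omega$. The function $\overline{B(\bar z)}$ has the same zeros and the same boundary modulus, so it is a unimodular multiple of $B$. After multiplying $B$ by a unimodular constant we may assume $B(\bar z)=\overline{B(z)}$.

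{\it Step 2: a rational function.}
Let
\[
\Phi:=\frac12+\frac14\Bigl(B+\frac1B\Bigr).
\]
It is meromorphic on $\Omega$, its poles are exactly $z_1,\dots,z_{2d}$, and $\Phi(\bar z)=\overline{\Phi(z)}$. It takes no value in $[0,1]$ on $\Omega$, and its distance to $[0,1]$ tends to $0$ as $z\to E$. In particular $\im\Phi\to0$ there, so $\Phi$ extends holomorphically across the interiors of $I$ and $K$ by the reflection principle. The four endpoints are removable because $\Phi$ is bounded near them. Hence $\Phi$ is a real rational function of degree $2d$ with $\Phi^{-1}([0,1])=E$.

{\it Step 3: the zeros of $\Phi$ and $1-\Phi$.}
Let $\xi\in E$, and let $\mu$ be the order of the zero of $\Phi-\Phi(\xi)$ at $\xi$. Near $\xi$, the set $\Phi^{-1}([0,1])$ consists of $\mu$ arcs issuing from $\xi$ if $\Phi(\xi)\in\{0,1\}$, and of $2\mu$ such arcs otherwise. Since this set is $E$, the four endpoints $a,b,0,1$ are simple zeros of $\Phi(1-\Phi)$, and all its other zeros are real and double.

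By Lemma~\ref{le:push}(ii), with $U(\infty)=H_d(f)=1$, each of $\Phi$ and $1-\Phi$ has one zero in $I$, hence $2d-1$ zeros in $K$. Exchanging these two functions if necessary, we have $\Phi(a)=0$ and $\Phi(b)=1$. As $2d-1$ is odd, $\Phi$ vanishes at exactly one endpoint $\xi_0$ of $K$, and $1-\Phi$ vanishes at the other.

The functions $f\Phi$ and $f(1-\Phi)$ are real polynomials with the same zeros as $\Phi$ and $1-\Phi$. So $f\Phi=\pm(x-a)(x-\xi_0)p_2^2$ with $p_2$ real of degree $d-1$. This polynomial is nonnegative on $K$ and nonpositive on $I$. Since $(x-a)(x-1)$ is negative inside both intervals, we must have $\xi_0=0$ and $f\Phi=p_2^2g_2$. Likewise $f(1-\Phi)=\pm p_1^2g_1$ with $p_1$ real of degree $d-1$, and nonnegativity on $K$ selects the plus sign. Adding the two identities proves the lemma.
\end{proof}

\begin{proposition}\label{pr:suf}
If $f\in\R[x]_{2d}$ is nonnegative on $K$ and satisfies \eqref{criterion}, then $f=p_0^2+p_1^2g_1+p_2^2g_2$ with $p_0\in\R[x]_d$ and $p_1,p_2\in\R[x]_{d-1}$.
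\end{proposition}

\begin{proof}
Assume first that $f>0$ on $K$. We use the representation of Karlin and Shapley \cite{ks53}:
\[
f=p^2+x(1-x)q^2,\qquad \deg p\leq d,\quad \deg q=d-1,\quad\text{all zeros of $q$ in }K.
\]
Here is a short derivation. Put $x=(1+\cos\theta)/2$. By the Fej\'er--Riesz theorem, $f(x)=|\varphi(e^{i\theta})|^2$ for a real polynomial $\varphi$ with all its zeros in the open unit disk. Multiplying $\varphi$ by a monomial, we may take $\deg\varphi=2d$. Then
\[
e^{-id\theta}\varphi(e^{i\theta})=p(x)+\tfrac i2\sin\theta\; q(x)
\]
with $p\in\R[x]_d$ and $q\in\R[x]_{d-1}$, and taking squared moduli gives the identity. The left side is real at $\theta=0$, and its argument increases by $d\pi$ over $[0,\pi]$. So $q$ is nonzero and has $d-1$ zeros in $(0,1)$.

For $t\in[0,1]$ let $f_t:=tp^2+x(1-x)q^2$. These polynomials are pointwise nondecreasing in $t$, and $f_t\geq tf>0$ on $K$ for $t>0$. Moreover $f_0<0$ on $I$ and $H_d(f_0)=0$. Let $\tau>0$ be the supremum of the $t\in[0,1]$ such that $f_t<0$ on $I$. There are two cases.
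\begin{itemize}
\item If $f_\tau<0$ on $I$, then $\tau=1$, and $H_d(f_\tau)\geq1$ by \eqref{criterion}.
\item Otherwise $f_\tau$ has a zero in $I$. Its other $2d-1$ zeros in $\Ch$ lie outside $K$, so $H_d(f_\tau)>1$.
\end{itemize}
In both cases the continuity of $H_d$ gives $t\in(0,1]$ with $f_t<0$ on $I$ and $H_d(f_t)=1$. We apply Lemma~\ref{le:pell} to $f_t$ and use $f=(1-t)p^2+f_t$.

Now let $f$ have zeros in $K$, and let $\delta>0$. If $\max_If\geq0$, replace $f$ by $f+\delta$. If not, replace in the factorization of $f$ each factor $x$ by $x+\delta$, each factor $1-x$ by $1-x+\delta$, and each factor $(x-\xi)^2$ with $\xi\in(0,1)$ by $(x-\xi)^2+\delta$. This does not decrease $H_d$, because $h$ vanishes at the zeros that are moved. Either way the new polynomial is positive on $K$ and satisfies \eqref{criterion}, so it has a representation of the required form. The three terms remain bounded on $K$ as $\delta\to0$, so $(p_0,p_1,p_2)$ converges along a subsequence to a representation of $f$.
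\end{proof}

\begin{corollary}\label{cor:stable}
Let $D\geq1$. The least order which is exact for all objectives of degree at most $D$, under the constraints $g_1\geq0$ and $g_2\geq0$, is $\lceil (D+N)/2\rceil$. This order is needed for the objective $x(1-x)^{D-1}$.
\end{corollary}

\begin{proof}
If $2d\geq D+N$, then the zeros at infinity alone give $H_d(f)\geq(2d-D)/N\geq1$ for every nonzero $f\in\R[x]_D$. So $\cM_{2d}$ contains all elements of $\R[x]_D$ that are nonnegative on $K$. Conversely, $f=x(1-x)^{D-1}$ has minimum $0$ on $K$ and is negative on $I$. If it lies in $\cM_{2d}$, then $2d\geq D$ and $1\leq H_d(f)=(2d-D)/N$.
\end{proof}

\subsection{Values of the relaxations}

We return to POP \eqref{pop}, with $\eta=1-\eps$ and with $\bK$, $u_0$ as in \eqref{integrals}.

\begin{theorem}\label{th:values}
Let $\eps\in(0,1)$. Then
\[
d^*(\eps)=\Bigl\lceil\frac12+\frac{\bK}{2u_0}\Bigr\rceil,
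\qquad
v_d(\eps)=X\bigl(\bK-(2d-1)u_0\bigr)\quad\text{for }1\leq d<d^*(\eps).
\]
Equivalently, let $\rho_0=\rho_1=1$ and
\begin{equation}\label{rec}
\rho_{d+1}=\frac{2(2\eta-1)\rho_d}{(1+2\eta)^2-8\eta^2\rho_d^2}-\rho_{d-1}.
\end{equation}
Then $d^*(\eps)$ is the first index $d$ with $\rho_d\leq0$, and
\[
v_d(\eps)=-\frac{\eta\rho_d^2}{1+\eta-\eta\rho_d^2}\quad\text{for }1\leq d<d^*(\eps).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:member}, the polynomial $x-v$ lies in $\cM_{2d}$ if $v\leq-1$, and does not if $v>0$. For $v=X(u)$ with $u\in[0,\bK)$, it is negative on $I$, and Lemma~\ref{le:elliptic} gives
\[
H_d(x-v)=h(v)+(2d-1)h(\infty)=\frac{u+(2d-1)u_0}{\bK}.
\]
So it lies in $\cM_{2d}$ if and only if $u\geq\bK-(2d-1)u_0$. Since $X$ is decreasing, the first two formulas follow.

We have $k^2=(1+\eta)/2$, and therefore
\[
\sn^2u_0=\frac1{1+\eta},\qquad\cn^2u_0=\frac{\eta}{1+\eta},\qquad\dn^2u_0=\frac12 .
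\]
The duplication formulas yield
\[
\cn 2u_0=\frac{2\eta-1}{1+2\eta},\qquad \dn2u_0=\frac1{1+2\eta},\qquad k^2\sn^22u_0=\frac{4\eta(1+\eta)}{(1+2\eta)^2}.
\]
Let $s_d:=\sn(\bK-(2d-1)u_0)$. Then $s_0=s_1=\cn u_0/\dn u_0>0$, so $s_1^2=2\eta/(1+\eta)$. The addition formula gives
\[
s_{d+1}+s_{d-1}=\frac{2s_d\cn2u_0\,\dn2u_0}{1-k^2s_d^2\sn^22u_0},
\]
with a positive denominator. Hence $s_d/s_1$ satisfies \eqref{rec}, and so $\rho_d=s_d/s_1$. Substituting in $v_d(\eps)=-s_d^2/(2-s_d^2)$ gives the last formula. Finally, $\bK-(2d-1)u_0$ lies in $(0,\bK)$ for $1\leq d<d^*(\eps)$ and in $(-2\bK,0]$ for $d=d^*(\eps)$. This gives the claim on the sign of $\rho_d$.
\end{proof}

In particular, on $(0,\eps_d)$ the value $v_d(\eps)$ is a rational function of $\eps$ with integer coefficients.

\subsection{Lower relaxations}\label{sec:lower}

By Theorem~\ref{th:values}, the relaxation of order $d$ is exact for $\eps\in(0,1)$ if and only if $N(\eps)\leq2d-1$. With Lemma~\ref{le:elliptic}, this shows that $\eps_1=1$ and that
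\begin{equation}\label{step}
N(\eps_d)=2d-1\qquad(d\geq2).
\end{equation}
For $d\geq2$ we thus have $\rho_d>0$ when $\eps<\eps_d$, and $\rho_d=0$ when $\eps=\eps_d$. So $1-\eps_d$ is the largest zero in $(0,1)$ of $\rho_d$, viewed as a function of $\eta$.

For $d=1$ we find $v_1(\eps)=-\eta$, as in \cite{hlm}. For $d=2$ we have $\rho_2=(4\eta^2-3)/(1+4\eta-4\eta^2)$. This recovers the value $\eps_2=1-\sqrt3/2$ of \cite{hlm}, and gives
\[
v_2(\eps)=-\frac{\eta(4\eta^2-3)^2}{1+16\eta^2-16\eta^4}\qquad(0<\eps\leq\eps_2).
\]
For $d=3$ the numerator of $\rho_3$ is $64\eta^6-16\eta^4-52\eta^2+5$. In the variable $\eps$, this is the sextic whose smallest positive root was shown in \cite{hlm} to be an upper bound on $\eps_3$. That bound is therefore an equality.

As a check, the recurrence gives $v_2(10^{-1})\approx-0.014972$, $v_2(10^{-2})\approx-0.639195$ and $v_3(10^{-3})\approx-0.270070$. These agree with the high-precision computations in \cite[Table~1]{hlm}.

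\subsection{Higher relaxations}

The next theorem is the sharp form of \eqref{old}. Let $\gamma:=3+2\sqrt2$.

\begin{theorem}\label{th:steps}
For $d\geq2$, the threshold $\eps_d$ is the unique $\eps\in(0,1)$ for which the integrals \eqref{integrals}, with $k^2=1-\eps/2$, satisfy $\bK=(2d-1)u_0$. For all $d\geq1$,
\begin{equation}\label{new}
\frac{\gamma^{2d-1}}{32}<\frac1{\eps_d}<\frac{\gamma^{2d-1}}{32}+2d-1 .
\end{equation}
\end{theorem}

The first assertion is \eqref{step} combined with Lemma~\ref{le:elliptic}. The second rests on the following estimate.

\begin{proposition}\label{pr:N}
For all $\eps\in(0,1)$,
\[
\sqrt{1-\eps}\,\log\frac{32}{\eps}<N(\eps)\log\gamma<\log\frac{32}{\eps}.
\]
\end{proposition}

\begin{proof}
For $0<k<1$ and $k'=\sqrt{1-k^2}$, it is known \cite[Eq.~19.9.2]{dlmf} that
\[
1+\frac{k'^2}{8}<\frac{\bK}{\log(4/k')}<1+\frac{k'^2}{4}.
\]
Here $k'^2=\eps/2$, so
\begin{equation}\label{Kbound}
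\log\frac{32}\eps<2\bK<\Bigl(1+\frac\eps8\Bigr)\log\frac{32}\eps .
\end{equation}
Next we write
\[
u_0=\int_0^{1/\sqrt2}\Bigl(1-\frac{\eps}{2(1-s^2)}\Bigr)^{-1/2}\frac{ds}{1-s^2}.
\]
The first factor of the integrand lies between $(1-\eps/2)^{-1/2}\geq1+\eps/4$ and $(1-\eps)^{-1/2}$. Also $\int_0^{1/\sqrt2}ds/(1-s^2)=\frac12\log\gamma$. Hence
\begin{equation}\label{ubound}
\Bigl(1+\frac\eps4\Bigr)\log\gamma\leq2u_0\leq\frac{\log\gamma}{\sqrt{1-\eps}}.
\end{equation}
The claim follows from \eqref{Kbound}, \eqref{ubound} and $N(\eps)=\bK/u_0$.
\end{proof}

\begin{proof}[Proof of \eqref{new}]
The case $d=1$ follows from $\eps_1=1$. Let $d\geq2$ and $\eps=\eps_d$, so that $N=2d-1$. The right inequality of Proposition~\ref{pr:N} reads $\gamma^N<32/\eps$, which is the lower bound.

Since $\eps\leq\eps_2$, we have $\eta\geq\sqrt3/2$, and so $\eta+\sqrt\eta>1.79>\log\gamma$. The left inequality of Proposition~\ref{pr:N} then gives
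\[
\log\frac{32}\eps<\frac{N\log\gamma}{\sqrt\eta}=\Bigl(1+\frac{\eps}{\eta+\sqrt\eta}\Bigr)N\log\gamma<N\log\gamma+N\eps .
\]
Therefore $\gamma^N/32>e^{-N\eps}/\eps\geq1/\eps-N$.
\end{proof}

The slope observed numerically in \cite{hlm} is thus $2\log\gamma\approx3.5255$.

\begin{remark}
The values just below the threshold have a limit profile. Fix $\lambda\in(0,1)$, and let $\eps=\lambda\eps_d$ and $d\to\infty$. By \eqref{new}, \eqref{Kbound} and \eqref{ubound}, the difference $\bK-(2d-1)u_0$ tends to $\frac12\log(1/\lambda)$. Since $\sn$ tends to $\tanh$ locally uniformly as $k\to1$, Theorem~\ref{th:values} gives
\[
\lim_{d\to\infty}v_d(\lambda\eps_d)=-\frac{(1-\lambda)^2}{1+6\lambda+\lambda^2}.
\]
\end{remark}

\subsection{Several variables}\label{sec:multi}

The number $\log\gamma$ is the value at $-1$ of the Green function of $\Ch\setminus[0,1]$ with pole at infinity. In this form, the leading term of $d^*(\eps)$ extends to any dimension and any degrees.

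From now on $x=(x_1,\dots,x_n)$. For a nonempty compact set $K\subset\R^n$ and $z\in\R^n\setminus K$, Siciak's extremal function \cite{k91} takes the value
\[
V_K(z):=\sup\Bigl\{\frac1\nu\log|P(z)| : \nu\geq1,\ P\in\R[x]_\nu,\ |P|\leq1\text{ on }K\Bigr\}\in(0,\infty].
\]
It is positive by the Weierstrass approximation theorem.

Let $S=\{g_1,\dots,g_m\}$. The module $\cM(S)$ is {\it Archimedean} if it contains $C-\|x\|^2$ for some constant $C$. A polynomial $F$ satisfies the {\it boundary Hessian condition} (BHC) at a zero $\xi\in K(S)$ if there are constraints $g_j$, $j\in J$, vanishing at $\xi$ with linearly independent gradients, and numbers $\lambda_j>0$, with the following property: at $\xi$, the polynomial $F-\sum_{j\in J}\lambda_jg_j$ has zero gradient, and its Hessian is positive definite on the orthogonal complement of these gradients.

We use Marshall's theorem \cite{m06}, in the form stated in \cite[Theorem~1]{bk26}: {\it if $\cM(S)$ is Archimedean, $F\geq0$ on $K(S)$, and $F$ satisfies the BHC at each of its zeros in $K(S)$, then $F\in\cM(S)$.} When there are no zeros, this is Putinar's theorem.

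Consider an objective $f$ and an SOS polynomial $w$ such that:
\begin{itemize}
\item[(A1)] $\cM(S)$ is Archimedean and $K(S)=K\cup\{z\}$, with $K$ compact and nonempty and $z\notin K$. Every vector of $\R^n$ is a nonnegative combination of the gradients at $z$ of the constraints that vanish at $z$.
\item[(A2)] $g_m(z)=0<w(z)$, and $g_m\geq\bar\eps w$ on $K$ for some $\bar\eps>0$.
\item[(A3)] $F:=f-\min_Kf$ is negative at $z$ and satisfies the BHC at its zeros in $K$.
\end{itemize}
Let $S_\eps:=\{g_1,\dots,g_{m-1},g_m-\eps w\}$. Then $K(S_\eps)=K$ for $0<\eps\leq\bar\eps$. POP \eqref{pop} is the case $S=\{1-x^2,\,x+x^2\}$, $w=x^2$, $z=-1$, $f=x$.

\begin{theorem}\label{th:multi}
Under (A1)--(A3), the first exact order $d^*(\eps)$ for the objective $f$ and the constraints $S_\eps$ is finite for small $\eps>0$, and
\[
\lim_{\eps\to0^+}\frac{d^*(\eps)}{\log(1/\eps)}=\frac1{2V_K(z)} .
\]
\end{theorem}

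The lower bound limits the growth of a multiplier outside $K$, as in \cite{st96,hlm}. The upper bound uses high powers of a fixed polynomial as multipliers, as in \cite{ns07,hlm}. Identity \eqref{amplify} below keeps the additional degree bounded.

\begin{proof}
{\it Lower bound.} We may assume $V:=V_K(z)<\infty$. Let $0<\eps\leq\bar\eps/2$ and $\delta:=-F(z)/2>0$. If the order $d$ is exact, then $F+\delta\in\cM(S_\eps)_{2d}$. Let $\sigma$ be the multiplier of $g_m-\eps w$ in a certificate. All other terms are nonnegative at $z$, so $\sigma(z)w(z)\geq\delta/\eps$. On $K$ we have
\[
0\leq\tfrac12\bar\eps\,\sigma w\leq\sigma\,(g_m-\eps w)\leq\max_KF+\delta .
\]
The definition of $V$, applied to a multiple of $\sigma w$, gives $\delta/\eps\leq Ce^{(2d+\deg w)V}$ with $C$ independent of $\eps$ and $d$. Hence $d\geq\log(1/\eps)/(2V)-O(1)$.

{\it Upper bound.} We begin with two observations. First, since $g_m=(g_m-\eps w)+\eps w$, each element of $\cM(S)$ lies in $\cM(S_\eps)_{2c}$ for some $c$ independent of $\eps$.

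Second, every polynomial $\phi$ with $\phi>0$ on $K$ and $\phi(z)=0$ lies in $\cM(S)$. If $\nabla\phi(z)\neq0$, write this vector as the sum of the elements of a basis of $\R^n$. By (A1), each basis vector is the gradient at $z$ of an element of $\cM(S)$ vanishing at $z$. Adding these $n$ elements to $S$ changes neither $\cM(S)$ nor $K(S)$. Then $\phi$ satisfies the BHC at $z$, and Marshall's theorem applies. If $\nabla\phi(z)=0$, apply this to $\phi\pm t(x_1-z_1)$ with small $t>0$ and take the average.

Now fix $0<V'<V_K(z)$. There are $\nu\geq1$ and $P\in\R[x]_\nu$ with $|P|<1$ on $K$ and $P(z)^2>\Lambda:=e^{2\nu V'}>1$. Put
\[
\psi:=g_m+\|x-z\|^2,\qquad R_t:=\psi\,(1-P^2)+t\,w\,(P^2-\Lambda).
\]
Expanding shows that
\begin{equation}\label{amplify}
\psi-\Lambda t\,w=P^2\,(\psi-t\,w)+R_t .
\end{equation}
The polynomial $R_0$ is positive on $K$ and vanishes at $z$, so it lies in $\cM(S)$. For a small fixed $\tau>0$, the polynomial $R_\tau$ is positive on $K\cup\{z\}$, so it lies in $\cM(S)$ too. By the first observation and convexity, there is $c$ independent of $\eps$ such that $\cM(S_\eps)_{2c}$ contains $R_t$ for all $t\in[0,\tau]$. We take $c$ large enough that it also contains $\psi-\eps w=(g_m-\eps w)+\|x-z\|^2$.

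Let $0<\eps<\min\{\tau,\bar\eps\}$, and let $j$ be the least integer with $\Lambda^j\eps\geq\tau$. Using \eqref{amplify} for $t=\eps,\Lambda\eps,\dots,\Lambda^{j-1}\eps$, and then adding a nonnegative multiple of $w$, we get
\[
G:=\psi-\tau w\in\cM(S_\eps)_{2(\nu j+c')},
\]
with $c'$ independent of $\eps$. The polynomial $G$ does not depend on $\eps$, and $G(z)<0$.

Choose an integer $\ell$ so large that $1-FP^{2\ell}G>0$ on $K$ and that
\[
\widetilde F:=F-F^2P^{2\ell}G
\]
is positive at $z$. Then $\widetilde F\geq0$ on $K(S)$, and its zeros there are the zeros of $F$ in $K$. At such a zero, $\widetilde F$ and $F$ have the same gradient, and their Hessians differ by a multiple of $\nabla F\,\nabla F^{T}$. This form vanishes on the subspace in the BHC, because $\nabla F$ is a combination of the chosen constraint gradients. So $\widetilde F$ satisfies the BHC, and $\widetilde F\in\cM(S)$.

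It follows that $F=\widetilde F+(FP^\ell)^2G$ has a certificate for $S_\eps$ of order
\[
\nu j+O(1)=\frac{\log(1/\eps)}{2V'}+O(1).
\]
Letting $\eps\to0$ and then $V'\to V_K(z)$ completes the proof.
\end{proof}

\section{Discussions and further remarks}

\paragraph{Stability of the quadratic module}
It is noted in \cite{hlm} that, for fixed $\eps>0$, the quadratic module of \eqref{pop} is saturated and stable. Corollary~\ref{cor:stable} gives its optimal degree bound: every polynomial of degree at most $D$ that is nonnegative on $[0,1]$ has a certificate of degree $2d$ if and only if $2d\geq D+N(\eps)$. The cost of describing $[0,1]$ by the constraints of \eqref{pop} is thus the same for all degrees $D\geq1$.

\paragraph{Influence of the position of the removed point}
The constant in Theorem~\ref{th:multi} depends only on $K$ and $z$, and not on the objective or on the polynomials that describe $K$. For example, let $K$ be the unit ball and $\|z\|>1$. Assumptions (A1)--(A3) hold for $f=-z^Tx$ and $w=1$ if $S$ consists of $g_1=(1-\|x\|^2)\|x-z\|^2$ followed by the $2n$ polynomials $C\|x-z\|^2\pm(x_i-z_i)$, with $C$ large. Chebyshev's inequality on the line through $0$ and $z$ gives $V_K(z)=\log(\|z\|+\sqrt{\|z\|^2-1})$. So the coefficient of $\log(1/\eps)$ grows like $(\|z\|-1)^{-1/2}$ as the removed point approaches the ball.

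\paragraph{More constraints}
Theorem~\ref{th:member} relies on $\Omega$ being doubly connected, so that the single equation $H_d(f)=1$ makes the function $B$ single-valued. With more constraints, or constraints of higher degree, several such equations would have to hold at once, and we do not have an exact criterion. In that generality Theorem~\ref{th:multi} gives only the leading term of the order. We leave open whether the remainder is bounded, as it is for \eqref{pop}.

\end{document}
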